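# Sparsity Preserving Convexification of Nonlinear Programming Problems on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic subproblem of equality constrained optimization can be made convex by adding a penalty term to the Hessian of the Lagrangian. For problems posed on a graph, we ask when the resulting matrix is a sum of positive semidefinite terms whose sizes depend on its condition number $\kappa$ but not on the size of the graph. For a class of graphs of bounded degree that is closed under taking subgraphs, we prove that this is possible for every $\kappa$ if and only if the class is hyperfinite. In that case the Newton step is obtained from a subproblem that is convex term by term. In every other such class, some uniformly well conditioned problems cannot be reproduced by small convex terms, even on the tangent space. For planar graphs of any degree, terms on $9\sqrt\kappa$ vertices suffice, and this order is optimal already with two variables per vertex.

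Key words: Quasi-Newton methods, Constrained optimization, Convexification, Partial separability, Factor width.

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h_i(x)=0,\quad 1\le i\le r, \tag{1}$$

posed on a finite graph $G=(V,E)$. This means that $x$ consists of vectors $x_v$, $v\in V$, that each $h_i$ depends on the variables of one vertex or of two adjacent vertices, and that $f$ is a sum of functions of the same kind. Put $z=(x,\lambda)$ and $L(z)=f(x)+\lambda^Th(x)$, and let $\nabla h$ be the Jacobian of $h$. At the solution $z_*$ we assume the usual conditions:

1) $f$ and $h$ are twice continuously differentiable near $x_*$;

2) $\nabla h(x_*)$ has full row rank;

3) $\nabla_xL(z_*)=0$ and $h(x_*)=0$;

4) $\nabla^2_{xx}L(z_*)$ is positive definite on the tangent space $\ker\nabla h(x_*)$.

If $D$ is diagonal with sufficiently large entries, the matrix

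$$M(z)=\nabla^2_{xx}L(z)+\nabla h(x)^TD\,\nabla h(x) \tag{2}$$

is positive definite near $z_*$. Moraru [1] uses it to make the quadratic subproblem convex without changing the primal Newton step. He approximates its quadratic form by a sum of squares of linear functions, obtained by a Gram–Schmidt process. These functions generally involve many variables.

On a large network one wants every convex term to be small. Convexity of the individual terms is the hypothesis of partitioned variable metric methods [2]. It also allows the subproblem to be written as a separable convex program with linear coupling.

We say that a symmetric block matrix $M=(M_{uv})$ is *on $G$* if $M_{uv}=0$ for distinct nonadjacent $u,v$. The matrix (2) is on $G$. We call a matrix *$K$-convex* if it is a sum of positive semidefinite matrices, each involving the variables of at most $K$ vertices. These vertices need not be adjacent. With one variable per vertex, this means that the factor width [3] is at most $K$.

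Griewank and Toint [2] and Agler, Helton, McCullough and Rodman [4] showed that terms supported on cliques always suffice exactly when $G$ is chordal. In particular, a positive semidefinite matrix on $G$ splits over the bags of any tree decomposition. On a square grid, however, the bags grow with the grid. Verschueren, Zanon, Quirynen and Diehl [5] convexify the subproblems of optimal control, where $G$ is a path. Approximate decompositions are studied in [6] for some nonchordal graphs and in [7] for dense matrices. The overlapping decomposition of [8] treats more general graphs, but it approximates the Newton step and has a linear rate.

In this paper we determine when exact decompositions of bounded size exist. A class of graphs is *hyperfinite* if for every $\varepsilon>0$ there is an $N$ such that each of its graphs can be cut into components of at most $N$ vertices by deleting at most $\varepsilon|V|$ edges. Planar graphs of bounded degree and subgraphs of a lattice of fixed dimension are examples. Our main result is the following.

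> *Let $\mathcal G$ be a class of graphs of bounded degree that is closed under taking subgraphs. Then $\mathcal G$ is hyperfinite if and only if for every $\kappa$ there is a $K$ such that every positive definite matrix on a graph of $\mathcal G$ with condition number at most $\kappa$ is $K$-convex.*

Sufficiency (Section 2) follows quickly from ideas known in coarse geometry [9,10]. The main work is necessity (Section 3), where an obstruction must be found in every class that is not hyperfinite. Section 4 gives the consequences for quasi-Newton methods. Section 5 finds the optimal order $K\asymp\sqrt\kappa$ for planar graphs.

## 2 The convexification and its properties

In Sections 2–4, $\mathcal G$ is closed under taking subgraphs and has degrees at most $\Delta$, where $\Delta\ge3$. Norms are Euclidean or spectral, and $\langle A,B\rangle=\operatorname{tr}AB$. We write $M[U]$ for the principal submatrix on a set $U$ of vertices, completed by zeros when it appears in a sum.

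The first lemma is known [10,11]. We include a proof for completeness.

**Lemma 1** *Let $\mathcal G$ be hyperfinite. For every $\varepsilon>0$ there is a $K$ such that each $G\in\mathcal G$ has a random partition into connected sets of at most $K$ vertices which cuts each edge with probability at most $\varepsilon$.*

*Proof.* By the minimax theorem it is enough, given positive edge weights $w_e$ with sum 1, to find one such partition whose cut edges weigh at most $\varepsilon$. Ignore isolated vertices, and let $W(v)$ be the largest weight at $v$. Then $\sum_vW(v)\le2$. Fix $\delta\in(0,1)$.

First delete the edges $uv$ with $w_{uv}<\delta\max(W(u),W(v))$. They weigh at most $2\Delta\delta$. Along a remaining edge, $\log_{1/\delta}W$ changes by at most 1.

Next divide the real line into intervals of length $1/\delta$, with a uniformly random shift, and group the vertices by the interval containing $\log_{1/\delta}W(v)$. For some shift, the remaining edges between different groups weigh at most $\delta$. Delete them.

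Within a group $U$ the values of $W$ differ by a factor of at most $\rho=\delta^{-1/\delta}$. By hyperfiniteness, deleting at most $(\delta/\rho)|U|$ edges cuts the group into components of at most $K=K(\mathcal G,\delta)$ vertices. These edges weigh at most $\delta\sum_{v\in U}W(v)$.

The total deleted weight is at most $(2\Delta+3)\delta$, which is at most $\varepsilon$ for small $\delta$. ∎

**Theorem 1** *Let $\mathcal G$ be hyperfinite. For every $\kappa\ge1$ there is a $K$ such that every positive definite matrix $M$ on a graph $G\in\mathcal G$ with condition number at most $\kappa$ is $K$-convex, whatever the dimensions of the vectors $x_v$.*

*The supports of the terms are connected and depend only on $G$ and $\kappa$. Each term depends linearly on the entries of $M$ in its support, and has condition number at most $2\kappa+1$ there.*

*Proof.* Scale so that $I\preceq M\preceq\kappa I$, and apply Lemma 1 with $\varepsilon=1/(4\Delta\kappa)$. Let $a_U$ be the probability that $U$ is a part, and put $a_{uv}=\sum_{U\ni u,v}a_U$. Then $a_{vv}=1$, and $a_{uv}\ge1-\varepsilon$ on edges.

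Define a matrix $M^\sharp$ on $G$ by $M^\sharp_{uv}=M_{uv}/a_{uv}$ for equal or adjacent $u,v$. Comparing blocks gives

$$M=\sum_Ua_U\,M^\sharp[U]. \tag{3}$$

Moreover $\|M^\sharp-M\|\le\Delta\kappa\varepsilon/(1-\varepsilon)\le1/3$. Hence the eigenvalues of each $M^\sharp[U]$ lie in $[1/2,\kappa+1/2]$. ∎

*Remark.* The same partition convexifies nonquadratic functions, such as an augmented Lagrangian. Let $\Psi=\sum_v\Psi_v(x_v)+\sum_{uv\in E}\Psi_{uv}(x_u,x_v)$ have $C^2$ terms on a product of open convex sets, with $\nabla^2\Psi\succeq I$ and $\|\nabla^2\Psi_{uv}\|\le\kappa$. Let $b_U(v)$ count the edges from $v$ that leave $U$, and put $b(v)=\sum_{U\ni v}a_Ub_U(v)\le\Delta\varepsilon$. Then $\Psi=\sum_Ua_U\Psi_U$, where

$$\Psi_U=\sum_{v\in U}\Psi_v+\sum_{uv\in E,\ u,v\in U}\frac{\Psi_{uv}}{a_{uv}}+\frac\kappa2\sum_{v\in U}\bigl(b_U(v)-b(v)\bigr)\|x_v\|^2 .$$

The terms with $b_U(v)$ compensate for the edges omitted from $(\nabla^2\Psi)[U]$. Therefore $\nabla^2\Psi_U\succeq(1-\frac14-\frac13)I$ on the whole domain.

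## 3 The necessity of hyperfiniteness

**Theorem 2** *Suppose that $\mathcal G$ is not hyperfinite. Then there are constants $\kappa$ and $C$ with the following property. For every $K\ge1$ there is a matrix $M$ on a graph of $\mathcal G$, with one variable per vertex and $I\preceq M\preceq\kappa I$, such that*

$$\|M-B\|\ge(2K)^{-C}\quad\text{for every $K$-convex matrix } B. \tag{4}$$

We first find a subgraph that has no short cycles but has many more edges than a tree. We then give its edges signs that are consistent on every small subgraph and far from consistent globally.

Call a nonempty graph *$(\varepsilon,N)$-expanding* if at least $\varepsilon|U|$ edges leave each set $U$ of at most $N$ vertices. Such a graph has more than $N$ vertices.

Kun [12], in a finite version of a theorem of Gaboriau and Lyons [13], obtains subgraphs of large girth when the expansion is large or when new edges of bounded length may be added. We need arbitrary $\varepsilon$ and may use only the given edges. For this we add a few random edges to a random spanning forest, a device from [14].

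**Lemma 2** *For $0<\varepsilon\le1$ there is a $c=c(\varepsilon,\Delta)>0$ with the following property. For every $g$, if $N$ is sufficiently large, each $(\varepsilon,N)$-expanding graph with $n$ vertices and degrees at most $\Delta$ has a subgraph with at least $(1+c)n$ edges and no cycle of length at most $g$.*

*Proof.* Put

$$\gamma=\frac{\varepsilon^2}{4\Delta^2},\qquad p=\frac{\varepsilon\gamma^4}{128\Delta^2},\qquad q=\frac{p\varepsilon\gamma}{32},\qquad c=\frac{p\varepsilon}{16}.$$

*Step 1: return probabilities.* Let $P$ be the transition matrix of the walk that moves to each neighbour with probability $1/(2\Delta)$ and otherwise stays. It is symmetric, and $0\preceq P\preceq I$. If $y$ is supported on at most $N$ vertices, expansion of the level sets of $y^2$ gives

$$\varepsilon\|y\|^2\le\sum_{uv\in E}|y_u^2-y_v^2|\le\sqrt{2\Delta}\,\|y\|\Bigl(\sum_{uv\in E}(y_u-y_v)^2\Bigr)^{1/2}.$$

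Thus $y^TPy\le(1-\gamma)\|y\|^2$.

If $N\ge\Delta^{t_0+1}$, this applies to every ball of radius $t_0$. It gives $P^t(v,v)\le(1-\gamma)^t$ for $t\le t_0$. Since $P^t(v,v)$ is nonincreasing in $t$, we have $P^t(v,v)\le(1-\gamma)^t+(1-\gamma)^{t_0}$ for all $t$.

Let $R=\sum_{t\ge0}(1-q)^tP^t$. For sufficiently large $t_0$, and hence for sufficiently large $N$, its powers satisfy

$$R^j(v,v)\le\gamma^{-j}+(1-\gamma)^{t_0}q^{-j}\le2\gamma^{-j},\qquad1\le j\le2g. \tag{5}$$

*Step 2: a random forest.* Kill the walk with probability $q$ before each step. Then $R(u,w)$ is the expected number of visits to $w$ from $u$.

Build a rooted spanning forest $F$ as follows. Take the vertices in some order. From each one, run an independent walk until it meets the current forest or is killed. Erase its loops and add the resulting path. A killed walk starts a new tree, rooted at its last vertex. By Wilson's theorem [15], the distribution of $F$ does not depend on the order.

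Taking $v$ first shows that $v$ is a root with probability $qR(v,v)\le2q/\gamma$. Hence the expected number of edges of $F$ is at least $(1-2q/\gamma)n$.

Now fix vertices $u_1,v_1,\dots,u_k,v_k$. We claim that

$$\Pr\{u_i,v_i\text{ share a tree for each }i,\text{ and these $k$ trees are distinct}\}\le\prod_{i=1}^kR^2(u_i,v_i). \tag{6}$$

Process the vertices in the listed order, using $2k$ independent killed walks. On the event in (6), the walk from $u_i$ avoids the earlier paths and starts a new tree. The walk from $v_i$ must then meet the path just added. So the ranges of these two walks intersect. This has probability at most $\sum_wR(u_i,w)R(v_i,w)=R^2(u_i,v_i)$. The $k$ intersection events are independent, which proves (6).

By (6) with $k=1$, the tree containing a given vertex has expected size at most $q^{-2}$. If $N\ge2q^{-2}$, it has at most $N$ vertices with probability at least $1/2$. Call an edge of the graph a *link* if it joins different trees. Expansion, applied to the trees of at most $N$ vertices, shows that the expected number of links is at least $\varepsilon n/4$.

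*Step 3: adding links.* Select each link independently with probability $p$. Contracting the trees turns the selected links into a multigraph without loops.

A cycle of length $k\ge2$ in this multigraph gives a sequence as in (6), in which the $k$ distinct selected links are $v_iu_{i+1}$, with indices modulo $k$. The adjacency matrix $A$ is entrywise at most $2\Delta P$. By (5) and (6), for $k\le g$ the expected number of such cycles is at most

$$p^k\operatorname{tr}(R^2A)^k\le(2\Delta p)^k\operatorname{tr}(R^{2k}P^k)\le(2\Delta p)^k\operatorname{tr}R^{2k}\le2n\Bigl(\frac{2\Delta p}{\gamma^2}\Bigr)^k .$$

Since $2\Delta p/\gamma^2\le1/2$, the sum over $2\le k\le g$ is at most $16\Delta^2p^2\gamma^{-4}n=p\varepsilon n/8$.

Delete one link from each of these cycles. Let $Y$ consist of $F$ and the remaining selected links. A cycle of $Y$ of length at most $g$ would contract to a nonempty closed trail of at most $g$ links. That trail would contain one of the destroyed cycles, so $Y$ has no such cycle.

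The expected number of edges of $Y$ is at least

$$\Bigl(1-\frac{2q}\gamma+\frac{p\varepsilon}4-\frac{p\varepsilon}8\Bigr)n=(1+c)n .$$

Some outcome therefore gives the required subgraph. ∎

The next lemma uses the rounding argument of Goemans and Williamson [16].

**Lemma 3** *For every $c>0$ there is a $\beta\in(0,1/2)$ with the following property. Let $Y$ have $n$ vertices, none isolated, and $m\ge(1+c)n$ edges. Then there are a symmetric matrix $S$, with entries $\pm1$ on the edges and zeros elsewhere, and a positive diagonal matrix $\Lambda$, such that*

$$\Lambda\succeq S,\qquad\operatorname{tr}\Lambda\le2m(1-2\beta^2). \tag{7}$$

*Proof.* Choose $\beta\in(0,1/2)$ with binary entropy $H_2(\beta)<c/(1+c)$. Consider the signings of the edges that differ in at most $\beta m$ places from a signing of the form $\sigma_u\sigma_v$, $\sigma\in\{\pm1\}^n$. There are at most $2^{n+H_2(\beta)m}<2^m$ of them. Let $S$ be any other signing.

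Let $X\succeq0$ have unit diagonal, and let $\sigma$ be the vector of signs of a centred Gaussian vector with covariance $X$. On each edge,

$$\Pr\{\sigma_u\sigma_v\ne S_{uv}\}=\frac{\arccos(S_{uv}X_{uv})}\pi\le\sqrt{\frac{1-S_{uv}X_{uv}}2}.$$

The average of the left side over the edges is at least $\beta$. Concavity of the square root gives $\langle S,X\rangle\le2m(1-2\beta^2)$.

By semidefinite duality, the maximum of $\langle S,X\rangle$ over these $X$ equals the minimum of $\operatorname{tr}\Lambda$ over diagonal $\Lambda\succeq S$; both problems are strictly feasible. This proves (7). Finally, the principal minors of $\Lambda-S$ give $\Lambda_{vv}\ge0$ and $\Lambda_{uu}\Lambda_{vv}\ge1$ on edges. So $\Lambda$ is positive. ∎

*Proof of Theorem 2.* There is an $\varepsilon\in(0,1]$ such that $\mathcal G$ contains an $(\varepsilon,N)$-expanding graph for every $N$. Otherwise, for each $\varepsilon$ and a suitable $N$, we could repeatedly cut off sets $U$ of at most $N$ vertices at a cost of fewer than $\varepsilon|U|$ edges. The class would then be hyperfinite.

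Take $c$ from Lemma 2 and $\beta$ from Lemma 3. They do not depend on $K$. Put

$$\eta=\beta^2/4,\qquad\theta=1-\eta,\qquad\ell=\lceil\eta^{-1}\ln(K/\eta)\rceil,\qquad g=2K^2\ell .$$

Then $K\theta^\ell\le\eta$. Let $Y\in\mathcal G$ be given by Lemma 2, with its isolated vertices removed. Let $m,S,\Lambda$ be as in Lemma 3, and define

$$M=\beta^{-2}\bigl((1+\beta^2)I-\Lambda^{-1/2}S\Lambda^{-1/2}\bigr).$$

By (7), $M\succeq I$. The entries of $\Lambda^{-1/2}S\Lambda^{-1/2}$ have modulus at most 1, so $M\preceq\kappa I$ with $\kappa=(\Delta+2)/\beta^2$.

We separate $M$ from the $K$-convex matrices by truncated tree correlations, as is done for integrality gaps in [17]. Put $X_{vv}=1+\eta$. If $u,v$ are at distance $j\in[1,\ell]$ in $Y$, let $X_{uv}$ be $\theta^j$ times the product of the signs on the unique shortest path. Let all other entries be zero.

We claim that $X[U]\succeq0$ whenever $|U|\le K$. The set $U$, together with the shortest paths of length at most $\ell$ between its points, forms a graph with at most $K^2\ell$ edges. This graph is therefore a forest.

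Give each of its trees a root, and give the roots independent standard Gaussian variables. Going from a parent $u$ to a child $v$, put

$$\xi_v=\theta S_{uv}\xi_u+\sqrt{1-\theta^2}\,\zeta_v,$$

with new independent standard Gaussian variables $\zeta_v$. The covariance matrix $X'$ has unit diagonal. For distinct $u,v\in U$ at distance at most $\ell$ in $Y$ we have $X'_{uv}=X_{uv}$. For the other pairs, $|X'_{uv}|\le\theta^\ell$. Thus $X[U]-X'[U]$ has diagonal $\eta\ge K\theta^\ell$ and is diagonally dominant. The claim follows.

Put $\hat X=\Lambda^{1/2}X\Lambda^{1/2}$. By the claim, $\langle B,\hat X\rangle\ge0$ for every $K$-convex $B$. On the other hand, (7) gives

$$\beta^2\langle M,\hat X\rangle=(1+\beta^2)(1+\eta)\operatorname{tr}\Lambda-2m\theta\le2m\bigl((1-\beta^2)(1+\eta)-1+\eta\bigr)\le-m\beta^2 .$$

The absolute row sums of $X$ are at most $\Delta^{\ell+1}$, and $\sqrt{\Lambda_{uu}\Lambda_{vv}}\le(\Lambda_{uu}+\Lambda_{vv})/2$. Therefore

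$$m\le\langle B-M,\hat X\rangle\le\|B-M\|\sum_{u,v}|\hat X_{uv}|\le2m\,\Delta^{\ell+1}\|B-M\| .$$

Since $\ell=O(\log2K)$, this proves (4). ∎

*Remark.* A power of $K$ is the correct form of the bound (4). There are polynomials $\phi_j$ of degree $j$ such that $\phi_j(t)^2$ tends to $t$ geometrically fast on $[1,\kappa]$. The matrix $\phi_j(M)^2$ is $\Delta^{j+1}$-convex, because each column of $\phi_j(M)$ is supported in a ball of radius $j$. So an error $O(K^{-a})$, with $a=a(\kappa,\Delta)>0$, is always attainable.

Theorem 2 also has a consequence outside optimization. Let $\Gamma$ be an infinite connected graph of bounded degree. Let $\mathcal A$ be the $*$-algebra of complex matrices indexed by its vertices that have bounded entries and vanish beyond some finite distance from the diagonal. Špakula and Willett [9] proved that if $\Gamma$ has Yu's property A, then the operator norm on $\ell^2(\Gamma)$ is the largest $C^*$-norm on $\mathcal A$. In other words, the maximal and reduced uniform Roe algebras coincide. We do not know of an earlier proof of the converse.

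**Corollary** *If these two algebras coincide, then $\Gamma$ has property A.*

*Proof.* By Elek's theorem [10], property A is equivalent to hyperfiniteness of the class of finite subgraphs of $\Gamma$. Suppose that it fails.

In Lemma 2 the number $n$ can be made arbitrarily large. Removing a prescribed finite set of vertices then leaves at least $(1+c/2)n$ edges. Using $c/2$ in Lemma 3, we can therefore choose the graphs $Y_K$ in the proof of Theorem 2 to be disjoint for $K=1,2,\dots$. Let $M\in\mathcal A$ be the direct sum of their matrices and of the identity on the other vertices.

We have $M\succeq I$ on $\ell^2(\Gamma)$, and hence, by hypothesis, in every $*$-representation of $\mathcal A$. The algebra is generated by bounded diagonal matrices and partial permutation matrices, so its cone of sums of hermitian squares is Archimedean. In such an algebra, if a self-adjoint $a$ is positive in every $*$-representation, then $a+\delta I$ is a finite sum of hermitian squares for every $\delta>0$ (see [18]). Thus $M=\sum_iT_i^*T_i$ with finitely many $T_i\in\mathcal A$.

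For some $K$, every row of every $T_i$ has at most $K$ nonzero entries. Restricting to $Y_K$ and taking real parts makes the matrix of $Y_K$ $K$-convex. This contradicts (4). ∎

## 4 The quasi-Newton algorithms

Given $z_k$ and a matrix $B_k$, solve

$$\begin{aligned}&\text{minimize }\ \tfrac12d^TB_kd+\bigl(\nabla f(x_k)+\nabla h(x_k)^TDh(x_k)\bigr)^Td\\&\text{subject to }\ h(x_k)+\nabla h(x_k)d=0 .\end{aligned} \tag{8}$$

Put $x_{k+1}=x_k+d$, and let $\lambda_{k+1}$ be the vector of multipliers. Suppose that $B_k$ is decomposed as in (3). Giving each set $U$ its own copy of its variables turns (8) into a strictly convex separable program, with linear coupling and blocks of at most $K$ vertices.

**Theorem 3** *(a) Let conditions 1)–4) hold on a graph of a hyperfinite class $\mathcal G$. Let $M(z_*)$ be positive definite with condition number less than $\kappa$, and take $K$ from Theorem 1. Put $B_k=H_k+\nabla h(x_k)^TD\nabla h(x_k)$, where the $H_k$ are symmetric matrices on $G$, and let $\delta_k=\|H_k-\nabla^2_{xx}L(z_k)\|$.*

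*If $\|z_0-z_*\|$ and $\sup_k\delta_k$ are sufficiently small, then all $B_k$ are positive definite and $K$-convex, and $z_k\to z_*$. The convergence is Q-superlinear if $\delta_k\to0$. It is Q-quadratic if $\delta_k=0$ and the second derivatives are Lipschitz continuous.*

*(b) Let $\mathcal G$ not be hyperfinite. There are $\kappa'$ and $C'$ such that, for every $K$, some problem (1) on a graph of $\mathcal G$ has the following properties. It satisfies 1)–4) and has at most $\Delta+1$ variables per vertex. Its objective is quadratic and separable over the vertices, and its constraints are linear. For a suitable $D=\sigma I$, the matrix (2) is positive definite with condition number at most $\kappa'$.*

*For every $K$-convex $B_k$ for which (8) has a unique solution, there are feasible $x_k\ne x_*$, arbitrarily close to $x_*$, with*

$$\|x_{k+1}-x_*\|\ge(2K)^{-C'}\|x_k-x_*\| .$$

*Proof.* (a) Since $\nabla h(x_k)d=-h(x_k)$, the terms containing $D$ cancel in the optimality conditions of (8). These become

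$$H_kd+\nabla f(x_k)+\nabla h(x_k)^T\lambda_{k+1}=0,\qquad\nabla h(x_k)d=-h(x_k).$$

This is the Newton system for $\nabla_xL=0$, $h=0$, with $H_k$ in place of the Hessian. The exact Jacobian is nonsingular at $z_*$ by 2) and 4). Taylor's formula gives, near $z_*$,

$$\|z_{k+1}-z_*\|\le\mathrm{const}\cdot\bigl(\delta_k+\omega(\|z_k-z_*\|)\bigr)\|z_k-z_*\|,$$

where $\omega$ is a modulus of continuity of that Jacobian. This proves the assertions about convergence. It also keeps $B_k$ close to $M(z_*)$, so Theorem 1 applies to $B_k$.

(b) Take $M$ from Theorem 2, with $(\Delta+1)K$ in place of $K$, and orient the edges. Place a variable $\xi_v$ at each vertex $v$. For each edge $e=(u,v)$, place a variable $y_e$ at $v$. Define

$$h_e=y_e-\xi_u,\qquad2f=\sum_vM_{vv}\xi_v^2+2\sum_{e=(u,v)}M_{uv}y_e\xi_v .$$

Then

$$|2f-\xi^TM\xi|\le2\kappa\sqrt\Delta\,\|h\|\|\xi\|\le\tfrac12\|\xi\|^2+2\kappa^2\Delta\|h\|^2 .$$

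With $\sigma=2\kappa^2\Delta+1$, the form $2f+\sigma\|h\|^2$ is therefore equivalent to $\|\xi\|^2+\|h\|^2$, and hence to $\|x\|^2$. The constants depend only on $\kappa$ and $\Delta$. The solution is $x_*=0$, and the constraint gradients are independent.

The feasible set is parametrized by $\xi$, with $\|\xi\|\le\|x\|\le\sqrt{\Delta+1}\,\|\xi\|$. On it, $B_k$ induces a positive definite $(\Delta+1)K$-convex matrix $B$ in the variables $\xi$. The step is $\xi\mapsto T\xi$, where $T=I-B^{-1}M$.

If $\|T\|\le1/2$, then $B-M=M(I-T)^{-1}T$ has norm at most $2\kappa\|T\|$. By (4), in all cases

$$\|T\|\ge\min\Bigl\{\frac12,\ \frac{(2(\Delta+1)K)^{-C}}{2\kappa}\Bigr\}.$$

Take $\xi$ along a leading right singular vector of $T$. ∎

*Remark.* Part (b) concerns the worst direction for a given matrix. Its proof shows that $K$-convex matrices cannot converge to the Hessian on the tangent space, which is the kind of approximation sought in [1]. It does not exclude matrices chosen to suit the current error direction.

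## 5 Another method of constructing the convex terms

For planar graphs the size of the terms can be found up to a constant factor, with no bound on the degrees. The upper bound combines Baker's layering technique [19] with the localization formula used for Schrödinger operators [20]. The lower bound embeds a dense obstruction, related to those in [7], into a grid.

**Theorem 4** *(a) Every positive definite matrix on a planar graph with condition number at most $\kappa$ is $K$-convex for some $K\le9\sqrt\kappa$.*

*(b) There is an absolute constant $c_0>0$ such that, for every sufficiently large $\kappa$, some problem (1) on a square grid has the following properties. It satisfies 1)–4) and has two variables per vertex. For a suitable $D$, the matrix (2) is positive definite with condition number at most $\kappa$. No $K$-convex matrix with $K\le c_0\sqrt\kappa$ has the same quadratic form as $\nabla^2_{xx}L$ on the tangent space.*

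*Proof.* (a) Every planar graph has a layering $t:V\to\mathbb Z$, with $|t(u)-t(v)|\le1$ on edges, and a tree decomposition in which each bag has at most three vertices of each layer [21].

Let $I\preceq M\preceq\kappa I$. Write $M=M_0+M_1$, where $M_0$ contains the blocks within layers and $M_1$ those between layers. If $J$ multiplies $x_v$ by $(-1)^{t(v)}$, then $M_1=(M-JMJ)/2$. Hence $\|M_1\|\le\kappa/2$.

Put $\ell=\lfloor3\sqrt\kappa\rfloor$ and $\rho=\cos\frac\pi{\ell+1}$. Let $\varphi(j)=\sqrt{\frac2{\ell+1}}\sin\frac{\pi j}{\ell+1}$ for $1\le j\le\ell$, and let $\varphi(j)=0$ otherwise. Then

$$\sum_j\varphi(j)^2=1,\qquad\sum_j\varphi(j)\varphi(j+1)=\rho .$$

Let $\Phi_a$ multiply $x_v$ by $\varphi(t(v)-a)$. The two identities give

$$M=\sum_{a\in\mathbb Z}\Phi_aM^\sharp\Phi_a,\qquad M^\sharp=M_0+\rho^{-1}M_1. \tag{9}$$

Since $1-\rho\le\pi^2/(18\kappa)$ and $\rho\ge1/\sqrt2$, we have $\|M^\sharp-M\|\le1/2$. So each term in (9) is positive semidefinite.

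Each term is a matrix on the subgraph formed by $\ell$ consecutive layers. That subgraph has a tree decomposition with bags of at most $3\ell$ vertices. By [2,4], the term is a sum of positive semidefinite matrices supported on these bags.

(b) We first choose an $m\times m$ matrix $S=(s_{ij})$ of signs. For a $k\times k$ matrix of independent random signs, two $1/4$-nets and Hoeffding's inequality show that the norm exceeds $2a$ with probability at most $81^ke^{-a^2/2}$. Apply this to $S$ with $a=4\sqrt m$, and to its $\binom mk^2$ submatrices of order $k=\lfloor\alpha m\rfloor$ with $a=\sqrt m/256$. For a small absolute constant $\alpha>0$ and all large $m$, we obtain an $S$ with

$$\|S\|\le8\sqrt m,\qquad\|S'\|\le\sqrt m/128 \tag{10}$$

for every submatrix $S'$ with at most $\alpha m$ rows and at most $\alpha m$ columns.

At the vertex $(i,j)$ of the $m\times m$ grid, place variables $x_{ij}$ and $y_{ij}$. Put $\tau=1/(64\sqrt m)$. Take the constraints $x_{i,j+1}-x_{ij}=0$ and $y_{i+1,j}-y_{ij}=0$, whose gradients are independent, and the objective

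$$2f=\frac1m\sum_{i,j}(x_{ij}^2+y_{ij}^2)-2\tau\sum_{i,j}s_{ij}x_{ij}y_{ij}.$$

With $D=mI$, the quadratic form of (2) is $N_x^2+N_y^2-2\tau\sum s_{ij}x_{ij}y_{ij}$, where

$$N_x^2=\frac1m\sum x_{ij}^2+m\sum(x_{i,j+1}-x_{ij})^2,$$

and $N_y$ is defined in the same way with differences in $i$.

Let $\psi_0=1$ and $\psi_a(j)=\sqrt2\cos(\pi a(j-\frac12)/m)$ for $1\le a<m$. These vectors are orthogonal and have squared norm $m$. They are eigenvectors of the Laplacian of the path, with eigenvalues $4\sin^2(\pi a/2m)\ge4a^2/m^2$. Expand

$$x_{ij}=\sum_a\xi_a(i)\psi_a(j),\qquad y_{ij}=\sum_b\eta_b(j)\psi_b(i).$$

Then $N_x^2\ge\sum_a(1+4a^2)\|\xi_a\|^2$, and the Cauchy–Schwarz inequality gives $\sum_a\|\xi_a\|\le\sqrt2N_x$. The same holds for $y$. Since $|\psi_a|\le\sqrt2$,

$$\Bigl|\sum_{i,j}s_{ij}x_{ij}y_{ij}\Bigr|=\Bigl|\sum_{a,b}\sum_{i,j}\xi_a(i)\psi_b(i)\,s_{ij}\,\eta_b(j)\psi_a(j)\Bigr|\le2\|S\|\sum_{a,b}\|\xi_a\|\|\eta_b\|\le32\sqrt m\,N_xN_y .$$

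So the form of (2) lies between $\frac12$ and $\frac32$ times $N_x^2+N_y^2$. The latter lies between $1/m$ and $5m$ times the squared Euclidean norm. Hence (2) is positive definite with condition number at most $15m^2$, and 1)–4) hold at the origin.

On the tangent space we have $x_{ij}=\xi_i$ and $y_{ij}=\eta_j$. In these coordinates, consider the reduced Hessian and a test matrix:

$$H=\begin{bmatrix}I&-\tau S\\-\tau S^T&I\end{bmatrix},\qquad X=\begin{bmatrix}I&\nu S\\\nu S^T&I\end{bmatrix},\qquad\nu=\frac{128}{\sqrt m}.$$

A convex term on $K\le\alpha m$ vertices involves at most $K$ of the $\xi_i$ and at most $K$ of the $\eta_j$. By (10), the corresponding principal submatrix of $X$ is positive semidefinite. If $H$ were a sum of such terms, we would have $\langle H,X\rangle\ge0$. But

$$\langle H,X\rangle=2m-2\tau\nu m^2=-2m<0 .$$

Taking $m=\lfloor\sqrt{\kappa/15}\rfloor$ completes the proof. ∎

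The proof of Theorem 3(a) uses hyperfiniteness only to decompose $B_k$. Its conclusions therefore hold on every planar graph, with $K\le9\sqrt\kappa$.
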